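# MAXIMAL ORDER OF DERIVATIVE-FREE METHODS WITH PRIOR INFORMATION AT THE ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract** — We determine how far the Kung–Traub bound $2^{n-1}$ can be exceeded in two cases where Taylor coefficients of a real analytic function at its unknown simple root are known in advance. If the first $k\ge1$ coefficients are known, the maximal order of a deterministic method without memory using $n$ evaluations is $p_n(k)$, where $p_0=1$, $p_1=k+1$ and $p_{n+1}=(k+2)p_n-kp_{n-1}$. A derivative-free method attains this order, and neither derivatives nor other continuous linear functionals improve it. The same numbers give the best possible acceleration of a black-box iteration of order $k+1$. If the function is known to be odd about its root, the maximal order of deterministic derivative-free methods without memory is exactly $2\max_{1\le k<n}p_{n-k}(k)-1$ for $n\ge2$. This grows faster than any exponential: the efficiency index is asymptotic to $n/(\mathrm e\ln n)$.

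**2020 Mathematics Subject Classification:** 65H05, 65B99, 65Y20.

**Keywords:** iterative methods, derivative-free, maximal order, Kung–Traub bound, prior information, symmetry, convergence acceleration.

## 1. Introduction

Kung and Traub [4] conjectured that a method without memory which uses $n$ evaluations to solve $f(x)=0$ has order at most $2^{n-1}$. They also constructed derivative-free methods of this order. Woźniakowski [7] proved the bound for Hermite information, and Colbrook [2] recently proved the full conjecture. Brent, Winograd and Wolfe [1] showed that memory does not raise the order per function value above $2$.

These bounds assume that nothing is known about the coefficients $c_j=f^{(j)}(\gamma)/j!$ at the root $\gamma$. Two observations of Khattri and Agarwal [3] show that such knowledge matters. Their derivative-free family has order four with three evaluations, but reaches order six if its parameters are tuned using the exact value of $c_1$. They also recorded unexpectedly fast convergence on three test functions. Each of these is odd about its root, so that $c_2=c_4=\dots=0$.

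The aim of this paper is to find the exact replacement for the Kung–Traub bound in both situations. Define

$$p_0(k)=1,\qquad p_n(k)=k\,p_{n-1}(k)+\sum_{i=0}^{n-1}p_i(k).\tag{1.1}$$

Note that $p_n(0)=2^{n-1}$ for $n\ge1$. We prove that if $c_1,\dots,c_k$ are known, the maximal order is $p_n(k)$, even when arbitrary continuous linear functionals may be evaluated (Theorems 2.1 and 3.1). For $k=1$ these are the Fibonacci numbers $2,5,13,34,\dots$. Thus the information that gives order six in [3] is worth exactly order thirteen.

If $f$ is odd about its root, we prove that the maximal order obtainable from $n\ge2$ function values is

$$P_n=2\max_{1\le k<n}p_{n-k}(k)-1=3,\ 9,\ 25,\ 67,\ 231,\ 791,\ \dots\tag{1.2}$$

(Theorems 2.2 and 3.2). Finitely many known coefficients therefore leave an exponential barrier in place, whereas symmetry removes it. The optimal method for odd functions does not evaluate $f$ at its improved approximations to the root. It searches for the mirror image of the starting point.

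Our methods use inverse interpolation, as in [4]. They are written as quotients of divided differences, as in generalized Richardson extrapolation [6]. Adversary arguments for root-finding go back at least to [1], and Colbrook [2] used Wronskians in such an argument for the case without prior information. All the proofs below are self-contained.

## 2. Methods and convergence analysis

A *problem* is a pair $(f,\gamma)$, where $f$ is a real entire function and $\gamma$ is a simple real root. We consider two classes:

- $\mathcal K_k$, $k\ge1$, consists of the problems with prescribed values of $c_1\ne0,c_2,\dots,c_k$;
- $\mathcal S$ consists of the problems with $f(\gamma+u)=-f(\gamma-u)$.

The restriction to entire functions strengthens the upper bounds. The methods of this section only need $f$ to be analytic near $\gamma$.

An *evaluation* is a real linear functional of $f$ that is continuous under locally uniform convergence in $\mathbf C$. Examples are $f^{(j)}(x)$ and integrals over bounded intervals.

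A *method without memory* receives $x_0$, makes $n$ successive evaluations, and returns a number $\varphi(x_0;f)$. Its choices and its output are arbitrary deterministic functions of $x_0$ and the results obtained so far. They may depend on the class, and rules that are only partially defined are completed arbitrarily. The method is *derivative-free* if it evaluates only values of $f$ at real points. It has *order at least $p$* on a class if every problem in the class satisfies

$$\varphi(x_0;f)-\gamma=O(|x_0-\gamma|^p)\qquad(x_0\to\gamma).$$

The constant may depend on the problem.

We need some elementary properties of (1.1). Subtracting consecutive equations gives $p_{n+1}=(k+2)p_n-kp_{n-1}$. Hence

$$k+1\le\frac{p_n(k)}{p_{n-1}(k)}\le k+2,\qquad p_n(k)\asymp\rho_k^n,\qquad \rho_k=\frac{k+2+\sqrt{k^2+4}}2.\tag{2.1}$$

Put $Q(a,b)=2p_{b+1}(a-1)-1$. Then $Q(a,-1)=1$, $Q(a,0)=2a-1$, and (1.1) becomes

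$$Q(a,b)=a+b+\sum_{i=0}^{b-1}Q(a,i)+(a-1)Q(a,b-1),\qquad b\ge0.\tag{2.2}$$

The function $Q$ is nondecreasing in both variables. By (2.1), each ratio $p_n(k)/p_{n-1}(k)$ is nondecreasing in the integer $k$. Since $p_1(a-1)=a$, it follows that

$$Q(a,b)/a\ \text{ is nondecreasing in } a\qquad(b\ge0).\tag{2.3}$$

Throughout this section, $e_i=x_i-\gamma$ and $y_i=f(x_i)$. The local inverse of $f$ is $g(y)=\gamma+\sum_{j\ge1}g_jy^j$.

### 2.1. Known Taylor coefficients

The numbers $c_1,\dots,c_k$ determine $G(y)=g_1y+\dots+g_ky^k$. We propose the following method (**M1**). For $t=1,\dots,n$, compute

$$x_t=\frac{\sum_{i<t}w_i\,\bigl(x_i-G(y_i)\bigr)}{\sum_{i<t}w_i},\qquad \frac1{w_i}=y_i^{k+1}\prod_{j<t,\ j\ne i}(y_i-y_j),\tag{2.4}$$

and return $x_n$. If some $y_i$ vanishes, return $x_i$ at once. The method uses the $n$ values $y_0,\dots,y_{n-1}$.

**Theorem 2.1.** *For $k,n\ge1$, method (2.4) has order at least $p_n(k)$ on $\mathcal K_k$. Until a root is hit exactly, it satisfies the error equation*

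$$e_t=(-1)^{t-1}\bigl(g_{k+t}+o(1)\bigr)\,y_{t-1}^k\prod_{i<t}y_i.\tag{2.5}$$

*Proof.* Write $g(y)=\gamma+G(y)+y^{k+1}h(y)$. Then (2.4) gives

$$e_t=\frac{h[y_0,\dots,y_{t-1}]}{\sum_{i<t}w_i},$$

and the divided difference tends to $g_{k+t}$.

Assume inductively that $y_i=o(y_{i-1})$ for $0<i<t$. Then the $y_i$ are distinct, and

$$|w_i|^{-1}\sim|y_i|^{k+t-i}\prod_{j<i}|y_j|.$$

Consequently $w_i=o(w_{t-1})$ for $i<t-1$. The denominator is therefore $w_{t-1}(1+o(1))\ne0$, which gives (2.5). Since $k\ge1$, this implies $y_t=o(y_{t-1})$ and completes the induction. Finally, $|y_i|\asymp|e_i|$, so (2.5) and (1.1) give $e_t=O(|e_0|^{p_t(k)})$. □

### 2.2. Functions that are odd about the root

On $\mathcal S$, the behaviour of $f$ near $x_0$ determines its behaviour near the unknown point $2\gamma-x_0$. A tight cluster of nodes at $x_0$ thus supplies Taylor coefficients at that point.

Fix $1\le k<n$, and put $a=k+1$ and $N=Q(a,n-a)$. The second method (**M2**) starts with the nodes

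$$x_i=x_0+i\,y_0^{N+1},\qquad i=0,\dots,k.$$

For $t=a,\dots,n$ it computes

$$\xi_t=\frac{\sum_{i<t}w_ix_i}{\sum_{i<t}w_i},\qquad \frac1{w_i}=y_i\prod_{j<t,\ j\ne i}(y_i^2-y_j^2),\qquad x_t=2\xi_t-x_0,\tag{2.6}$$

and it returns $\xi_n$. If $y_0=0$, it returns $x_0$. If $|y_t+y_0|\le|y_0|^N$ for some $a\le t<n$, it returns $\xi_t$ at once. It uses at most $n$ values of $f$.

**Theorem 2.2.** *For $1\le k<n$, method (2.6) has order at least $2p_{n-k}(k)-1$ on $\mathcal S$.*

*Proof.* Write $g(y)=\gamma+yh(y^2)$, $Y_i=y_i^2$ and $\varepsilon=|e_0|$. Then

$$\xi_t-\gamma=\frac{h[Y_0,\dots,Y_{t-1}]}{\sum_{i<t}w_i},\tag{2.7}$$

and the numerator is bounded.

For $t\ge a$ put $d_t=|y_t+y_0|$. Since $g(y_t)-g(-y_0)=2(\xi_t-\gamma)$, we have $d_t\asymp|\xi_t-\gamma|$. An early exit therefore has error $O(\varepsilon^N)$. Until such an exit occurs, the diameter of the initial cluster is $o(d_t)$.

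Assume inductively that each term of $\varepsilon,d_a,\dots,d_{t-1}$ is $o$ of the preceding one. Choose the branch of the square root with $\sqrt{Y_0}=y_0$. Then $y_i=\sqrt{Y_i}$ for $i<a$, and $y_i=-\sqrt{Y_i}$ for $i\ge a$. The $Y_i$ are distinct, and

$$\sum_{i<t}w_i=\bigl(Y^{-1/2}\bigr)[Y_0,\dots,Y_{t-1}]+2\sum_{a\le i<t}w_i.\tag{2.8}$$

The first term has modulus $\asymp\varepsilon^{1-2t}$. For $a\le i<t$ we have

$$|w_i|^{-1}\asymp\varepsilon^t\,d_i^{\,a+t-1-i}\prod_{a\le j<i}d_j.$$

Hence, for $t>a$, the sum (2.8) equals $2w_{t-1}(1+o(1))$. From (2.7) we obtain

$$\xi_a-\gamma=O(\varepsilon^{2a-1}),\qquad \xi_t-\gamma=O\Bigl(\varepsilon^t\,d_{t-1}^{\,a-1}\prod_{a\le j<t}d_j\Bigr)\quad(t>a).$$

As $a\ge2$, these estimates complete the induction. Comparison with (2.2) gives $\xi_{a+b}-\gamma=O(\varepsilon^{Q(a,b)})$. □

## 3. Optimality of the methods

The constant in the definition of order depends on $f$. An upper bound therefore requires a single function with infinitely many bad starting points. The next lemma reduces this task to treating one starting point at a time.

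Fix one of the two classes and a method. A *position* is a triple $(f,\gamma,\mathcal L)$, where $(f,\gamma)$ belongs to the class, $f$ is a polynomial, and $\mathcal L$ is a finite set of evaluations.

**Lemma 3.1.** *Let $p\ge1$. Suppose that certain positions, including all those with $\mathcal L=\emptyset$, are called free. Suppose that for each free position $(f,\gamma,\mathcal L)$, each $R>0$ and each $\eta\in(0,1)$, there are arbitrarily small $\varepsilon>0$ for which some free position $(\tilde f,\tilde\gamma,\tilde{\mathcal L})$ has the following properties:*

1. *$\ell(\tilde f)=\ell(f)$ for $\ell\in\mathcal L$, $|\tilde f-f|\le\eta$ on $|z|\le R$, and $|\tilde\gamma-\gamma|\le\varepsilon/2$;*
2. *$\tilde{\mathcal L}$ contains $\mathcal L$ and the evaluations that the method makes on $\tilde f$ when started at $\gamma+\varepsilon$;*
3. *$|\varphi(\gamma+\varepsilon;\tilde f)-\tilde\gamma|\ge\varepsilon^{p+\eta}$.*

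*Then the method has no order greater than $p$ on the class.*

*Proof.* Start with $\gamma=0$ and $\mathcal L=\emptyset$. Take $f=\sum_{j=1}^kc_jx^j$ for $\mathcal K_k$, and $f=x$ for $\mathcal S$. Apply the hypothesis for $i=1,2,\dots$ with

$$R_i=i+2,\qquad\eta_i=2^{-i-2},\qquad\varepsilon_1\le\tfrac12,\qquad\varepsilon_{i+1}\le\tfrac14\varepsilon_i^{p+1}.$$

The polynomials converge locally uniformly to an entire function $f_*$, and the roots converge to a point $\gamma_*\in[-1,1]$. The prescribed coefficients, or the symmetry, pass to the limit. In the second case Cauchy's estimate gives $|f_*'(\gamma_*)-1|<1$. Thus $(f_*,\gamma_*)$ belongs to the class.

By properties 1 and 2 and continuity, the run made at stage $i$ is unchanged when the function is replaced by $f_*$. After that stage the root moves by at most $\varepsilon_{i+1}$ in total. The starting error of this run is therefore between $\varepsilon_i/4$ and $2\varepsilon_i$, while its final error is at least $\frac34\varepsilon_i^{p+\eta_i}$. □

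### 3.1. Known Taylor coefficients

**Theorem 3.1.** *Let $k,n\ge1$. No method without memory using $n$ evaluations has order greater than $p_n(k)$ on $\mathcal K_k$. Hence $p_n(k)$ is the maximal order, and it is attained without derivatives.*

*Proof.* Put $M=n+k+1$. Call a position free if $\mathcal L$ annihilates an $M$-dimensional space $V$ of polynomials whose Wronskian does not vanish at $\gamma$. Fix such a position, and fix $R$ and $\eta$. Give $V$ the maximum norm on $|z|\le R$.

Start the method at $\gamma+\varepsilon$, and put

$$r_t=\varepsilon^{p_t(k)},\qquad s_t=r_0\cdots r_{t-1},\qquad\text{so that}\quad r_{t+1}=s_tr_t^{k+1}=o(r_t).$$

All asymptotic symbols refer to $\varepsilon\to0$. For polynomials, whose degrees are bounded here, they apply to each coefficient.

We construct problems $(f_t,\gamma_t)\in\mathcal K_k$ with $f_t\in f+V$, beginning with $(f,\gamma)$. Let $V_t\subset V$ be the common kernel of the first $t$ evaluations made on $f_t$. We maintain two properties.

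$(\mathrm A_t)$ There are $\psi_0,\dots,\psi_{M-t-1}\in V_t$ of norm $O(1)$ such that

$$\psi_j(\gamma_t+r_tu)=s_tr_t^j\bigl(u^j+o(1)\bigr).$$

$(\mathrm B_t)$ If $|\gamma'-\gamma_t|\le r_t$, then any numbers $\tau_0,\dots,\tau_k$ are the first $k+1$ Taylor coefficients at $\gamma'$ of an element of $V_t$ of norm $O(\max_j|\tau_j|/r_t)$.

Both hold for $t=0$, since $V$ has a basis of the form $(x-\gamma)^j+O((x-\gamma)^M)$, $0\le j<M$.

*Moving the root.* The first $k+1$ Taylor coefficients of $f_t$ at $\gamma'$ differ from $0,c_1,\dots,c_k$ by $O(|\gamma'-\gamma_t|)$. Property $(\mathrm B_t)$ therefore gives a constant $\theta_t\in(0,1/(2n+2)]$, independent of $\varepsilon$, with the following property. Whenever $|\gamma'-\gamma_t|\le\theta_tr_t$, there is $\psi\in V_t$ such that

$$(f_t+\psi,\gamma')\in\mathcal K_k,\qquad\|\psi\|\le\eta/(n+1).\tag{3.1}$$

This change does not affect the first $t$ results.

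*The inductive step.* Let $t<n$, and let $\ell$ be the next evaluation requested. For $j=0,\dots,M-t-2$, choose successively orthonormal vectors $(\beta_{ji})_i$, supported in $0\le i\le j+1$, such that $\ell$ annihilates

$$H_j=\sum_i\beta_{ji}\frac{\psi_i}{s_tr_t^i}.$$

This is possible because there are $j+1$ homogeneous linear conditions on $j+2$ unknowns. We have

$$\|H_j\|=O\bigl(1/(s_tr_t^{j+1})\bigr),\qquad H_j(\gamma_t+r_tu)=\pi_j(u)+o(1),\qquad\pi_j(u)=\sum_i\beta_{ji}u^i.$$

The $\pi_j$ are linearly independent, so each Wronskian $W_j=W(\pi_0,\dots,\pi_j)$ is a nonzero polynomial. The quantity

$$\max_{|u|\le\theta_t}\ \min_j|W_j(u)|$$

is thus positive and continuous on the compact set of orthonormal systems. Hence there is a point $u_*$ with $|u_*|\le\theta_t$ at which all the $|W_j|$ exceed a positive constant independent of $\varepsilon$. For small $\varepsilon$, the same holds for the Wronskians of $H_0,\dots,H_j$ with respect to $u$.

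Set $\gamma_{t+1}=\gamma_t+r_tu_*$, and obtain $f_{t+1}$ from (3.1). The method receives the result $\ell(f_{t+1})$.

By the Wronskian bounds, some combination $\tilde H_j$ of $H_0,\dots,H_j$ with coefficients $O(1)$ has the expansion

$$\tilde H_j(\gamma_t+r_tu)=(u-u_*)^j+\text{higher powers of }(u-u_*),$$

again with bounded coefficients. Since $r_{t+1}=o(r_t)$, the polynomials $s_tr_t^{j+1}\tilde H_j$ satisfy $(\mathrm A_{t+1})$.

Next, $k\le M-t-2$. The Wronskian of $H_0,\dots,H_k$ with respect to $u$ stays bounded away from zero for $|u-u_*|\le r_{t+1}/r_t$. Taylor coefficients $\tau_j$ in $x$ correspond to coefficients $\tau_jr_t^j$ in $u$. They are therefore realized by a combination of $H_0,\dots,H_k$ with coefficients $O(\max|\tau_j|)$. The norm of this combination is

$$O\bigl(\max|\tau_j|/(s_tr_t^{k+1})\bigr)=O\bigl(\max|\tau_j|/r_{t+1}\bigr).$$

This proves $(\mathrm B_{t+1})$.

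*The last move.* After $n$ evaluations the output is fixed. Add these evaluations to $\mathcal L$, and choose any $M$-dimensional space of polynomials annihilated by the enlarged set. Its Wronskian has finitely many zeros. Use (3.1) once more to move the root to a point that avoids these zeros and is at distance at least $\theta_nr_n/2$ from the output. For small $\varepsilon$, the resulting position satisfies Lemma 3.1 with $p=p_n(k)$. □

### 3.2. Functions that are odd about the root

**Theorem 3.2.** *For $n\ge2$, the maximal order on $\mathcal S$ of derivative-free methods without memory using $n$ evaluations is the number $P_n$ in (1.2). Moreover,*

$$P_n^{1/n}\sim\frac n{\mathrm e\ln n}\qquad(n\to\infty).$$

Here the remaining freedom of the root depends on how the nodes lie relative to their mirror images. The first lemma below measures this freedom. The second bounds how quickly a method can reduce it.

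For disjoint nonempty finite sets $A,B\subset\mathbf R$, put

$$\mu(A,B)=\min_{x\in A,\ z\in B}\ \prod_{w\in(A\cup B)\setminus\{x\}}\max\{|x-w|,|x-z|\}.$$

**Lemma 3.2.** *The interpolating polynomial $\chi$ that equals $1$ on $A$ and $0$ on $B$ has coefficients $O(1/\mu(A,B))$. The constant depends only on the number of points and on a bound for their moduli.*

*Proof.* Let $Z=A\cup B$. We claim that the divided difference satisfies $|\chi[Z]|\le2^{|Z|-2}/\mu(A,B)$. This is clear for $|Z|=2$.

For larger $Z$, apply the recurrence for divided differences to the two extreme points. Its denominator is $\operatorname{diam}Z$. If deleting a point leaves a subset of $A$ or of $B$, the corresponding divided difference is zero. Otherwise the remaining parts $A',B'$ satisfy

$$\mu(A,B)\le\operatorname{diam}Z\cdot\mu(A',B').$$

The claim follows by induction. The same inequality shows that the divided differences on all subsets of $Z$ are $O(1/\mu(A,B))$. Newton's interpolation formula completes the proof. □

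In the next lemma, a bar stands for reflection in the root, and $v(z,w)$ stands for the exponent in $|z-w|\approx\varepsilon^{v(z,w)}$.

Let $A_0$ be a finite set, and let $A_t=A_{t-1}\cup\{z_t\}$, $1\le t\le n$, where each $z_t$ is a new point. Let $w\mapsto\bar w$ be an involution exchanging $A_n$ with a disjoint set $\bar A_n$. Put $Z_t=A_t\cup\bar A_t$. Let $v:Z_n\times Z_n\to[0,\infty]$ be symmetric and satisfy

$$v(w,w)=\infty,\qquad v(\bar z,\bar w)=v(z,w),\qquad v(x,z)\ge\min\{v(x,w),v(w,z)\}.$$

Assume that $v=0$ on pairs of distinct points of $Z_0$. Let $E_t$ be the largest of the number $1$ and the sums

$$\sum_{w\in Z_t\setminus\{x\}}\min\{v(x,w),v(x,z)\},\qquad x\in A_t,\ z\in\bar A_t.\tag{3.2}$$

**Lemma 3.3.** *Suppose that $d_t:=\max_{z\in\bar A_t}v(z_t,z)\le E_{t-1}$ for $1\le t\le n$. Then $E_0=E_1=1$, and $E_t\le P_t$ for $t\ge2$.*

*Proof.* Call a pair in $A_n\times\bar A_n$ *mixed*. We classify the new points as follows:

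- $z_t$ is a *repeat* if $v(z_t,w)>d_t$ for some $w\in A_{t-1}$;
- $z_t$ is *idle* if it is a repeat or if $d_t\le1$;
- $z_t$ is *active* otherwise.

A repeat does not increase the largest value of $v$ on mixed pairs. Indeed, replacing $z_t$ by $w$, and $\bar z_t$ by $\bar w$, leaves that value unchanged.

Clearly $E_0=1$. We prove by induction on $t\ge1$ that

$$E_t\le Q(a,b),\tag{3.3}$$

where $a$ and $b$ are the numbers of idle and active points among $z_1,\dots,z_t$.

Fix $x$ and $z$ in (3.2), and put $D_\sigma=\{w\in Z_t:v(x,w)\ge\sigma\}$. The sum (3.2) equals

$$I=\int_0^{v(x,z)}\bigl(|D_\sigma|-1\bigr)\,d\sigma.$$

Call $D_\sigma$ *central* if it contains some pair $w,\bar w$. A central set is invariant under the involution. For $\sigma>0$, a central set contains no point of $Z_0$, and a noncentral set contains at most one. In both cases $|D_\sigma|\le2t$.

If $b=0$, then $v(x,z)\le1$, and so $I\le2a-1=Q(a,0)$. In particular, $z_1$ is idle, $E_1=1$, and $z_2$ is idle.

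Now let $b\ge1$. Let $a_i\ge2$ be the number of idle points preceding the $i$th active point. Put

$$S_0=1,\qquad S_i=Q(a_i,i-1),\qquad T_i=Q(a,i-1)\ge S_i.$$

By induction, the $i$th active point has $d\le S_i$. Thus $v\le S_{i-1}$ on all mixed pairs present before that point, and $v(x,z)\le S_b$.

Consider a level $S_{i-1}<\sigma\le S_i$. Call a point of $Z_t$ *early* if it was present before the $i$th active point. The early points of $D_\sigma$ lie all in $A_t$ or all in $\bar A_t$. In counting them we may assume the former, by symmetry. All of them except the first are then repeats.

There are at most $a_i$ early points in $D_\sigma$, as the following three cases show.

- If the first is idle, then they are all idle.
- If the first is active, then the idle points $z_1,z_2$ are absent.
- If the first belongs to $A_0$, then some idle point preceding the first active point is absent. Otherwise, at that time every point of $A$ would have positive $v$ with a point of $A_0$. All mixed pairs would then have $v=0$, so that $E=1$, and the next point could not be active.

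The number of points $z_j$ that are not early is $(b-i+1)+(a-a_i)$. A central $D_\sigma$ contains no early point. We conclude that

$$|D_\sigma|-1\le\begin{cases}a+b-i,&D_\sigma\text{ noncentral},\\[2pt] 2(b-i+a-a_i)+1,&D_\sigma\text{ central}.\end{cases}\tag{3.4}$$

*Case 1: no $D_\sigma$ with $\sigma>1$ is central.* By (3.4) and (2.2),

$$I\le2(a+b)-1+\sum_{i=1}^b(a+b-i)(S_i-S_{i-1})=a+b+\sum_{i=1}^bS_i+(a-1)S_b\le Q(a,b).$$

*Case 2: some $D_\sigma$ with $\sigma>1$ is central.* Let $m$ be the largest index for which this happens with $\sigma\in(S_{m-1},S_m]$. Put

$$\alpha=a_m,\qquad\lambda=a-\alpha,\qquad U_i=Q(\alpha,i-1).$$

Then $S_i\le U_i\le T_i$ for $i\le m$.

The sets $D_\sigma$ are nested, so the second bound in (3.4) holds throughout the intervals with $i\le m$. For $i>m$, the set $D_\sigma$ is noncentral and contains no point that precedes the $m$th active point. It therefore has at most $1+a_i-\alpha$ early points, and $|D_\sigma|-1\le b-i+1+\lambda$. Summation by parts gives

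$$I\le2a_1+2\sum_{i=1}^{m-1}(1+a_{i+1}-a_i)S_i+(b-m+1+\lambda)S_m+\sum_{i=m+1}^bS_i+\lambda S_b.$$

Since $a_1\ge2$, the first two terms total at most

$$4+2\sum_{i=1}^{m-1}U_i+2(\alpha-2)U_{m-1}.$$

On the other hand, (2.2) gives

$$U_m\ge3+\sum_{i=1}^{m-1}U_i+(\alpha-2)U_{m-1}.$$

Therefore

$$I\le1+\sum_{\substack{1\le i\le b\\ i\ne m}}T_i+(\alpha-2)U_{m-1}+(b-m+2+\lambda)U_m+\lambda S_b.\tag{3.5}$$

Suppose first that $m<b$. Since $\lambda\le a-2$,

$$T_b\ge a^{b-m}T_m\ge(b-m+1+\lambda)T_m.$$

Hence (3.5) is at most $1+\sum_{i=1}^bT_i+(a-1)T_b\le Q(a,b)$.

If $m=b$, the last three terms of (3.5) total at most

$$(\alpha+2\lambda)U_b\le\frac{a^2}{\alpha}U_b\le aT_b,$$

by (2.3). Again $I\le Q(a,b)$.

This proves (3.3). For $t\ge2$ we have $a\ge2$ and $a+b=t$, so $Q(a,b)\le P_t$. □

*Proof of Theorem 3.2.* Theorem 2.2 shows that $P_n$ is attained. For the upper bound, identify $\mathcal L$ with a finite set $A_0$ of nodes. Call a position free if $\gamma$ is not a midpoint $(w+w')/2$ with $w,w'\in A_0$, where $w=w'$ is allowed. Fix a free position, $R$ and $\eta$. We start the method at $\gamma+\varepsilon$, where $\varepsilon$ runs through a sequence tending to zero.

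Each time the method names a node, we pass to a subsequence on which one of the following holds:

- the node coincides with an earlier node or a point of $A_0$;
- the node tends to infinity in modulus;
- the node is new and remains bounded.

Let $A$ consist of $A_0$ and the nodes of the third kind that have been answered so far. Let $(\hat f,\hat\gamma)$ be the current problem. Put $\mu=\mu(A,2\hat\gamma-A)$, or $\mu=1$ if $A$ is empty.

*Moving the root.* Let $\theta>0$ be a small constant, chosen anew at each step and independent of $\varepsilon$. Suppose that

$$\gamma'=\hat\gamma+\delta,\qquad|\delta|\le r:=\theta\min\{\varepsilon,\mu\},$$

and that $\gamma'$ is not a midpoint of any two nodes. The number $\mu$ is at most a constant times the distance between $A$ and its reflection. For small $\theta$, the move therefore changes each distance between these two sets by a factor between $1/2$ and $2$.

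Let $\chi$ be the polynomial of Lemma 3.2 for $A$ and $2\gamma'-A$, with $\chi=0$ if $A$ is empty. Put $\Delta(x)=\hat f(x)-\hat f(x-\delta)$ and

$$F(x)=\hat f(x-\delta)+\Delta(x)\chi(x)-\Delta(2\gamma'-x)\,\chi(2\gamma'-x).$$

The polynomial $F$ is odd about $\gamma'$ and agrees with $\hat f$ on $A$. Suppose that $\hat f$ is bounded, independently of $\varepsilon$, on a disc about $\gamma$. By Cauchy's estimate and Lemma 3.2,

$$F-\hat f=O\bigl(|\delta|(1+1/\mu)\bigr)=O(\theta)$$

on the concentric disc whose radius is smaller by one.

It remains to restore the value at each answered node $x_*$ of the second kind. Write $u=x-\gamma'$, and add a suitable multiple of

$$u\Bigl(\frac u{x_*-\gamma'}\Bigr)^{2J}\prod_{w\ne x_*}\bigl(u^2-(w-\gamma')^2\bigr).$$

Here $w$ runs over all the other nodes, including those of $A_0$. This polynomial is odd about $\gamma'$ and vanishes at those nodes. Its value at $x_*$ is nonzero and independent of $J$. For small $\varepsilon$, taking $J$ large makes the correction arbitrarily small on the disc.

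We begin with the disc of radius $R+|\gamma|+n+2$ and make $n+1$ moves. With the constants $\theta$ small enough, property 1 of Lemma 3.1 holds and the root remains simple.

*Choosing the moves.* When a node has been named, we move the root before answering. The number of midpoints is bounded. We can therefore choose $\gamma'$ at distance at least $cr$ from all of them, including those that involve the new node, with $c>0$ independent of $\varepsilon$.

After $n$ answers, let the bar denote reflection in the current root. Pass to a subsequence on which all the limits

$$v(z,w)=\lim\frac{\ln|z-w|}{\ln\varepsilon}\in[0,\infty],\qquad z,w\in A\cup\bar A,$$

exist. Number the nodes of the third kind as $z_1,z_2,\dots$. The function $v$ has the properties listed before Lemma 3.3.

Later moves change the distances between $A_t$ and its reflection only by bounded factors. Consequently, while $A=A_t$, we have $r=\varepsilon^{E_t+o(1)}$. Our choice of the moves thus gives $d_t\le E_{t-1}$.

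There are at most $n$ nodes of the third kind, and $P_t$ increases with $t$. By Lemma 3.3, the final radius satisfies $r\ge\varepsilon^{P_n+o(1)}$. Move the root once more, to a point that is not a midpoint and is at distance at least $r/2$ from the output. Lemma 3.1 now gives the upper bound.

*The growth of $P_n$.* By (2.1),

$$(k+1)^{n-k}\le p_{n-k}(k)\le(k+2)^{n-k}.$$

The logarithms of the two outer expressions are concave in $k$. Differentiation shows that both are maximal at $k\sim n/\ln n$, with value $n(\ln n-\ln\ln n-1+o(1))$. This gives the stated asymptotic formula. □

### 3.3. Methods with memory

The efficiency index $p_n(k)^{1/n}$ of **M1** tends to $\rho_k$. No derivative-free use of memory, such as the adaptive tuning of parameters, improves on this limit. The argument is in the spirit of [1].

**Theorem 3.3.** *Let $k\ge1$. Suppose that, for every $t\ge0$, a deterministic algorithm chooses an approximation $\xi_t$ and a node $x_t$ from the values $f(x_0),\dots,f(x_{t-1})$. Then every open interval contains the root $\gamma$ of a problem in $\mathcal K_k$ for which*

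$$|\xi_t-\gamma|\ge\exp(-C\rho_k^t)\qquad(t\ge0)$$

*with some constant $C$.*

*Proof.* Take $\gamma_0$ in the interval, and let $f_0=\sum_{j=1}^kc_j(x-\gamma_0)^j$. For small $\theta>0$, put

$$r_{-1}=1,\qquad r_t=\theta^{(t+1)^2}r_{t-1}^k\prod_{0\le i<t}r_i.$$

Given $(f_t,\gamma_t)$, choose $\gamma_{t+1}\in\{\gamma_t,\gamma_t\pm r_t\}$ at distance at least $r_t/2$ from both $x_t$ and $\xi_t$. All later roots are then at distance at least $r_t/4$ from these two points. Set

$$f_{t+1}=f_t+\omega q,\qquad\omega(x)=\prod_{i<t}\frac{x-x_i}{\gamma_{t+1}-x_i},$$

where the polynomial $q$ of degree at most $k$ is chosen so that $(f_{t+1},\gamma_{t+1})\in\mathcal K_k$.

As long as $|f_t-f_0|\le1$ on $|z-\gamma_0|\le1$, the required corrections to the Taylor coefficients are $O(r_t)$. The first $k+1$ Taylor coefficients of $1/\omega$ at $\gamma_{t+1}$ are $O(r_{t-1}^{-k})$. Hence, for $R\ge1$ and $|z-\gamma_0|\le R$,

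$$|\omega q|\le C_0R^kr_tr_{t-1}^{-k}\prod_{i<t}\frac{9R}{r_i}=C_0R^k(9R)^t\theta^{(t+1)^2},$$

where $C_0$ is independent of $t$ and of small $\theta$.

For small $\theta$, these bounds sum to less than $1$ when $R=1$, so the induction continues. They are summable for every $R$. Thus $(f_t,\gamma_t)$ converges to a problem in $\mathcal K_k$ that produces the same run and has its root in the given interval. Finally, by linearity and (1.1),

$$\ln\frac1{r_t}=\ln\frac1\theta\ \sum_{j=0}^t(j+1)^2p_{t-j}(k)=O(\rho_k^t).\qquad\square$$

## 4. Examples

Table 4.1 lists the maximal orders. Its first row is the result of [2, 4]. Its last row refers to derivative-free methods.

**Table 4.1. Maximal order with $n$ evaluations**

| Prior information | $n=2$ | 3 | 4 | 5 | 6 | 7 | 8 | Limit of the efficiency index |
|---|---|---|---|---|---|---|---|---|
| none | 2 | 4 | 8 | 16 | 32 | 64 | 128 | $2$ |
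| $c_1$ | 5 | 13 | 34 | 89 | 233 | 610 | 1597 | $(3+\sqrt5)/2$ |
| $c_1,c_2$ | 10 | 34 | 116 | 396 | 1352 | 4616 | 15760 | $2+\sqrt2$ |
| odd about $\gamma$ | 3 | 9 | 25 | 67 | 231 | 791 | 2703 | $\infty$ |

### 4.1. Three evaluations

Let $c_1=1$, $k=1$ and $n=3$. By (2.5), the error of **M1** is

$$e_3=g_2^5g_3^2g_4\,e_0^{13}+o(e_0^{13}).$$

For $f(x)=\exp(x)-1$, the leading term is $e_0^{13}/1152$.

For **M2** with $g_3\ne0$, equations (2.7) and (2.8) give

$$\xi_2-\gamma\sim-2g_3e_0^3,\qquad\xi_3-\gamma=-32g_3^2g_5\,e_0^9+o(e_0^9).$$

For the test function $\tan^{-1}x$ of [3], the leading term is $-\frac{64}{135}e_0^9$. On this function, and with the same number of evaluations, the computational orders reported in [3] are $5$ without memory and about $5.7$ with memory.

### 4.2. Optimal acceleration of a given iteration

Exact knowledge of leading Taylor coefficients is available whenever one has an analytic iteration function $\Phi$ of known order $m\ge2$. Indeed, $\Phi(x)-\gamma=O((x-\gamma)^m)$ holds precisely when $f(x)=x-\Phi(x)$ has $c_1=1$ and $c_j=0$ for $1<j<m$. Evaluating $f$ is equivalent to evaluating $\Phi$. Theorems 2.1 and 3.1 therefore give the following result.

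**Corollary 4.1.** *Let $m\ge2$. On the class of all real entire iteration functions of order at least $m$ at a fixed point, the maximal order of a method without memory using $n$ calls is $p_n(m-1)$. It is attained by (2.4), with $y_i=x_i-\Phi(x_i)$ and $x_i-G(y_i)=\Phi(x_i)$.*

Plain iteration gives the orders $m,m^2,m^3,\dots$. The optimal orders are $m,\ m^2+1,\ m^3+2m+1,\dots$. The case of two calls is closely related to Ostrowski's acceleration of superlinear iterations [5].

### 4.3. Scope of the results

As in the Kung–Traub theory, we count evaluations and assume exact arithmetic. The cluster used by **M2** causes cancellation, so an implementation needs additional working precision. Theorem 3.1 covers all continuous linear evaluations, but Theorems 3.2 and 3.3 cover function values only. We do not know whether other evaluations can improve on $P_n$ for odd functions.
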